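# Super-resolution of multi-dimensional clusters from positivity alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the super-resolution of a positive signal in $\mathbb R^k$, $k\ge2$, in which $p$ nodes form a shrinking cluster of fixed shape $X$. Positivity is the only prior: the number of sources is unknown. Let $\gamma(X)$ be the least degree of a nonzero nonnegative polynomial vanishing on $X$, and let SRF be the super-resolution factor. For almost every $X$ and small noise $\epsilon$, the amplitude error in the cluster lies between $\epsilon\,\mathrm{SRF}^{\gamma(X)}$ and $\epsilon\,\mathrm{SRF}^{\gamma(X)+2}$, up to constants depending on the signal's shape and amplitudes. In the plane, when $p+1$ is not a triangular number, the exponent is exactly $\gamma(X)$ for almost every $X$. It equals $2m$ on a nonempty open set of shapes if and only if $m(m+1)/2\le p\le m(2m+3)/3$. Thus large planar clusters have no generic rate: their exponents range from about $\sqrt{6p}$ to about $\sqrt{8p}$. For large $p$ in dimension $k$, the range runs from about $((k+1)!\,p)^{1/k}$ to about $2(k!\,p)^{1/k}$. Knowing the number of sources gives the lower end for almost every signal, whereas sum-of-squares relaxations of fixed order admit false sources at the noise level of the upper end.

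## 1 Introduction

Super-resolution asks for the fine structure of a signal
$$F=\sum_{j=1}^d a_j\delta_{x_j},\qquad x_j\in\mathbb R^k,\quad a_j>0,$$
given inexact values of its Fourier transform $\mathcal F[F](s)=\int e^{-2\pi i s\cdot x}\,dF(x)$ at low frequencies. The data are a function $\Phi$ with
$$|\Phi(s)-\mathcal F[F](s)|\le\epsilon,\qquad |s|\le\Omega. \tag{1.1}$$
The problem is hard when $p$ of the nodes form a cluster of size $h\ll1/\Omega$. Noise is then amplified by a power of $\mathrm{SRF}=(\Omega h)^{-1}$.

On the line, with $d$ known, the power for the amplitudes is $2p-1$. Batenkov, Goldman and Yomdin [3] proved this for complex signals, and Liu and Ammari [14] showed that positivity does not lower it. If one keeps positivity and forgets $d$, the power only rises to $2p$ (see [16] and Remark 2.1). So on the line the two priors are almost interchangeable, and the shape of the cluster affects only the constants. This paper determines what happens in higher dimensions, where both statements fail.

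### 1.1 Main contribution

Let $X$ be the shape of the cluster, and put
$$\gamma(X)=\min\{\deg f:\ f\ne0 \text{ a real polynomial},\ f\ge0\text{ on }\mathbb R^k,\ f|_X=0\}.$$
We say that $X$ has exponent $\gamma$ if, for small noise, the worst errors over all positive measures consistent with the data are of the following orders:

- for the cluster nodes, $\frac\epsilon\Omega\mathrm{SRF}^{\gamma-1}$ in location and $\epsilon\,\mathrm{SRF}^{\gamma}$ in amplitude;
- for the other nodes, $\frac\epsilon\Omega$ in location and $\epsilon$ in amplitude.

The constants may depend on the shape, the amplitudes and the non-cluster nodes. Our results are as follows.

1. In every dimension and for almost every $X$, the errors lie between those of the exponents $\gamma(X)$ and $\gamma(X)+2$ (Theorem 2.3).
2. For $k\ge2$ and large $p$, we determine all but at most one of the values that $\gamma(X)$ takes on sets of positive measure, and realize them as exact exponents on open sets. The ratio of the largest to the smallest tends to $2/(k+1)^{1/k}>1$ (Theorem 2.4).
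3. In the plane, if $p+1$ is not triangular, almost every $X$ has exponent exactly $\gamma(X)$, and we give the complete list of values (Theorem 2.5).

For example, each of $76,78,\dots,88$ is the exponent of an open set of planar clusters with $1000$ nodes. If the number of sources is known, the exponent is at most $76$ for almost every signal (Theorem 2.6). On some open sets of shapes positivity is therefore as good as this guarantee, and on others it loses twelve powers of SRF. A sum-of-squares relaxation of fixed order admits a false source at noise level $\mathrm{SRF}^{-88}$ for almost every shape (Theorem 3.1).

### 1.2 Related work and discussion

For positive sources on the line, see [3, 14] for minimax rates and [8] for support recovery. Worst-case resolution limits in several dimensions are obtained in [15], where the extremal examples are collinear. Stability bounds for convex recovery of positive images appear in [11, 16]. Diab and Batenkov [9] study multivariate Vandermonde spectra and min-max bounds for clustered nodes.

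The closest works are [17] and [12]. Poon and Peyré [17] showed that the geometry of a cluster matters in several dimensions. They related limiting dual certificates to Hermite interpolation and obtained the sharp noise scaling for a pair of spikes. García, Hernández, Junca and Velasco [12] gave algebraic bounds on the number of exact moments that determine a positive measure. Their upper bound uses sums of squares, which correspond to the top of our range.

Nonnegative polynomials that are not sums of squares go back to Hilbert [18]; the faces of the two cones are compared in [5]. We construct such polynomials with nearly as many freely movable zeros as a dimension count allows, and in the plane with exactly that many. We rely on the Alexander–Hirschowitz theorem [1], which was applied to moment problems in [10], and on the Gaussian cubature of Berens, Schmid and Xu [4]. The planar construction starts from Hilbert's perturbation of a sum of two squares. It then uses Brusotti's independent smoothing of nodes and the theorems of Harris [13] and Arbarello–Cornalba [2].

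We do not determine which exponent is most likely for a randomly drawn cluster. Nor do we estimate how the constants depend on $X$.

### 1.3 Organization of the paper

Section 2 states the error estimates. Section 3 treats sum-of-squares relaxations. Section 4 derives error bounds from polynomial certificates, and Section 5 constructs the certificates.

## 2 Error bounds for the location and amplitude recoveries

### 2.1 Notation and preliminaries

**Definition 2.1 (Clustered signal).** Fix $1\le p\le d$ and amplitudes $a_1,\dots,a_d>0$. Fix a *shape* $X=(\xi_1,\dots,\xi_p)$ of distinct points in $\mathbb R^k$, and distinct nonzero points $\xi_{p+1},\dots,\xi_d$. For $h,\Omega>0$, let $F=\sum_j a_j\delta_{x_j}$, where
$$x_j=h\xi_j\quad(j\le p),\qquad x_j=\xi_j/\Omega\quad(j>p).$$
The *cell* $B_j$ is the closed ball about $x_j$ of radius $rh$ if $j\le p$, and of radius $r/\Omega$ otherwise. Here $r>0$ is fixed and less than a third of all distances within $X$ and within $\{0,\xi_{p+1},\dots,\xi_d\}$.

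The constants $c,C$, and those implicit in $\lesssim,\gtrsim,\asymp$, may depend on these fixed data. They never depend on $h,\Omega,\epsilon$.

**Definition 2.2.** The error set $E^+_{\epsilon,\Omega}(F)$ consists of all finite positive measures $\nu$ with $|\mathcal F[\nu-F](s)|\le\epsilon$ for $|s|\le\Omega$. The amplitude and location errors are
$$\mathcal A_j=\sup_{\nu\in E^+_{\epsilon,\Omega}(F)}|\nu(B_j)-a_j|,\qquad 
\mathcal X_j=\sup_{\nu\in E^+_{\epsilon,\Omega}(F)}\Big|\frac1{a_j}\int_{B_j}(x-x_j)\,d\nu\Big|.$$

When $\mathcal A_j\le a_j/2$, the second quantity is comparable to the largest displacement of the centre of mass of the cell. Any positive measure that fits the data (1.1) within $\epsilon$ lies in $E^+_{2\epsilon,\Omega}(F)$, so upper bounds apply to convex feasibility methods. Conversely, every $\nu\in E^+_{\epsilon,\Omega}(F)$ can produce the same data as $F$. Lower bounds therefore apply to every algorithm that must be accurate for all positive signals consistent with its input.

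**Definition 2.3.** The shape $X$ has *exponent* $\gamma$ if, for every choice of the other fixed data, there is $c>0$ such that for $\Omega h\le c$ and $0<\epsilon\le c\,\mathrm{SRF}^{-\gamma}$,
$$\mathcal A_j\asymp\epsilon\times\begin{cases}\mathrm{SRF}^{\gamma},&j\le p,\\1,&j>p,\end{cases}\qquad
\mathcal X_j\asymp\frac\epsilon\Omega\times\begin{cases}\mathrm{SRF}^{\gamma-1},&j\le p,\\1,&j>p.\end{cases}\tag{2.1}$$

Let $\Pi_D$ be the space of real polynomials of degree at most $D$, of dimension $N_D=\binom{D+k}k$. We identify it with the space of forms of degree $D$ in $k+1$ variables. By restriction to the unit sphere, a form of even degree is a function on the real projective space $\mathbb P^k\supset\mathbb R^k$. The *jet* of a function at a point consists of its value and gradient.

**Definition 2.4.** A finite set $X\subset\mathbb P^k$ is *Hermite independent* in degree $D$ if elements of $\Pi_D$ realize all jets on $X$. A *certificate* of degree $2m$ is a nonnegative $f\in\Pi_{2m}$ whose zero set in $\mathbb P^k$ is exactly $X$, with positive definite Hessians there. We call $X$ *certified* in degree $2m$ if it has such a certificate and is Hermite independent in degree $2m$.

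Finally, define
$$\gamma_0=\min\{D:N_D>(k+1)p\},\qquad \gamma_1=2\min\{m:N_m>p\}.$$
As $p\to\infty$, we have $\gamma_0\sim((k+1)!\,p)^{1/k}$ and $\gamma_1\sim2(k!\,p)^{1/k}$.

### 2.2 Estimates for clustered configurations

The first two theorems hold for all $k\ge1$ and are proved in Section 4.

**Theorem 2.1 (Lower bound).** For every shape $X$, the lower bounds in (2.1) hold with $\gamma=\gamma(X)$ when $\Omega h\le c$ and $\epsilon\le c\,\mathrm{SRF}^{-\gamma}$. They are attained by finitely supported measures.

**Theorem 2.2 (Upper bound).** If $X$ is certified in degree $\gamma$, then the upper bounds in (2.1) hold for $\Omega h\le c$ and all $\epsilon>0$. Moreover, every $\nu\in E^+_{\epsilon,\Omega}(F)$ has mass $\lesssim\epsilon\,\mathrm{SRF}^\gamma$ outside the cells.

The next three theorems are the main results. They are proved in Section 5.

**Theorem 2.3.** For all $k$ and $p$, almost every shape $X$ is certified in degree $\gamma(X)+2$. Thus (2.1) holds from below with $\gamma=\gamma(X)$ and from above with $\gamma=\gamma(X)+2$, in the ranges of Theorems 2.1 and 2.2.

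**Theorem 2.4 (Range of exponents).** Let $k\ge2$, and let $p$ be large enough that $\gamma_0\ge7$.

(i) Almost every shape satisfies $\gamma_0\le\gamma(X)\le\gamma_1$.

(ii) For every even $\gamma$ with $\gamma_0+2\le\gamma\le\gamma_1$, there is a nonempty open set of shapes that satisfy $\gamma(X)=\gamma$ and are certified in degree $\gamma$. All these shapes have exponent $\gamma$.

Since $\gamma(X)$ is even, only the smallest candidate value is left undecided. In the plane we can settle it, and also close the gap in Theorem 2.3.

**Theorem 2.5 (Planar clusters).** Let $k=2$, and suppose that $p+1$ is not a triangular number.

(i) Almost every shape $X$ is certified in degree $\gamma(X)$, and so has exponent $\gamma(X)$.

(ii) The shapes of exponent $2m$ form a set of positive measure if and only if
$$\frac{m(m+1)}2\le p\le\frac{m(2m+3)}3. \tag{2.2}$$
In that case they contain a nonempty open set.

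The smallest such $p$ with two exponents is $p=21$, where they are $10$ and $12$.

**Remark 2.1.** For $k=1$, the polynomial $\prod_j(\xi-\xi_j)^2$ is a certificate of the least possible degree, so every shape has exponent $2p$. Two points in the plane have $\gamma(X)=2$, but the proof of Theorem 2.1, carried out on the line through them, gives the lower bounds with $\gamma=4$. Hence the additive $2$ in Theorem 2.3 cannot be removed for all $p$.

For comparison, we record what knowledge of $d$ provides. The proof is in Section 4.5.

**Theorem 2.6 (Known number of sources).** Let $k\ge2$ and $\gamma_0\ge7$. For almost every $(X,a_1,\dots,a_p)$, the following holds when $\Omega h\le c$ and $\epsilon\le c\,\mathrm{SRF}^{-\gamma_0}$. Every $\nu\in E^+_{\epsilon,\Omega}(F)$ with at most $d$ atoms can be written as $\sum_{j=1}^da_j'\delta_{x_j'}$, with
$$|a_j'-a_j|\lesssim\epsilon\,\mathrm{SRF}^{\gamma_0},\qquad |x_j'-x_j|\lesssim\frac\epsilon\Omega\mathrm{SRF}^{\gamma_0-1}\qquad(j\le p).$$

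## 3 Suboptimality of sum-of-squares relaxations

Semidefinite methods replace positivity of a measure by positivity of its multilevel Toeplitz matrices. Fix $R\ge1$. Call a finite real measure $\sigma$ *$R$-positive* if $\int|g|^2d\sigma\ge0$ for every trigonometric sum $g$ with frequencies in $|s|\le R\Omega$.

**Theorem 3.1.** For almost every $X$, every $R\ge1$ and every $\xi\in\mathbb R^k$, there is $c>0$ with the following property. If $\Omega h\le c$, then some $R$-positive $\sigma$ satisfies
$$|\mathcal F[\sigma+c\,\delta_{h\xi}-F](s)|\le\mathrm{SRF}^{-\gamma_1}\qquad\text{for all }s.$$

*Proof.* Rescale so that $\Omega=1$, and put $m=\gamma_1/2$. Since $N_{m-1}\le p$, for almost every $X$ no nonzero element of $\Pi_{m-1}$ vanishes on $X$. Hence $\delta_\xi=\sum_{j\le p}w_j\delta_{\xi_j}$ on $\Pi_{m-1}$ for some weights $w_j$. Taylor's formula gives
$$\Big|g(h\xi)-\sum_{j\le p}w_jg(h\xi_j)\Big|\le Ch^m\max_{|x|\le1}|\nabla^mg(x)|.$$
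We have $g=g*\kappa$ for a Schwartz function $\kappa$ depending only on $R$. By Cauchy–Schwarz, the square of the maximum is at most $C\int|g|^2d\rho$, where $\rho$ is the probability measure with density proportional to $(1+|x|)^{-k-1}$. Thus, for some $c>0$,
$$c|g(h\xi)|^2\le\int|g|^2dF+h^{2m}\int|g|^2d\rho.$$
Take $\sigma=F-c\delta_{h\xi}+h^{2m}\rho$. ∎

Choose $\xi$ so that $h\xi$ is outside the cells. At noise level $\mathrm{SRF}^{-\gamma_1}$, the relaxation accepts a false source of fixed amplitude there. On the open sets of Theorem 2.4 with $\gamma<\gamma_1$, true positivity bounds that amplitude by $C\,\mathrm{SRF}^{\gamma-\gamma_1}$, which tends to zero.

## 4 Proofs of Theorems 2.1, 2.2 and 2.6

### 4.1 Normalization

The change of variable $x\mapsto\Omega x$ reduces all statements to $\Omega=1$ and $\mathrm{SRF}=1/h$. A *cell function* for node $j$ is the indicator of the ball $|\xi-\xi_j|\le r$, or its product with a coordinate of $\xi-\xi_j$. For such a function $\varphi$ we must estimate
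$$\int\varphi(x/h)\,d(\nu-F)\quad(j\le p),\qquad \int\varphi(x)\,d(\nu-F)\quad(j>p).$$

### 4.2 An auxiliary lemma

**Lemma 4.1.** (i) Being certified in degree $2m$ is an open condition on tuples in $\mathbb P^k$. Locally, the certificate can be chosen to depend continuously on the tuple.

(ii) The condition $\gamma(X)\ge2m$ is open and passes to supersets.

*Proof.* (i) Surjectivity of the jet map is open, and its kernel varies continuously where it is surjective. Project a certificate $f$ for $X$ orthogonally onto the kernel for a nearby $X'$. The result is $C^2$-close to $f$ on $\mathbb P^k$. It is strictly convex in a chart near each point of $X$, where it has a critical zero at the corresponding point of $X'$. It is positive elsewhere.

(ii) The nonnegative elements of $\Pi_{2m-2}$ of norm one form a compact set, which gives openness. The assertion about supersets is immediate. ∎

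### 4.3 Proof of Theorem 2.1

For $j>p$, increase $a_j$ by $\epsilon$, or move $x_j$ by $\epsilon/(2\pi a_j)$.

Let $j\le p$, $D=\gamma(X)-1$ and $F_0=\sum_{l\le p}a_l\delta_{\xi_l}$. Consider the convex cone in $\Pi_D^*$ generated by point evaluations. The functional $F_0$ is interior to it. Otherwise a supporting hyperplane would give a nonzero nonnegative $f\in\Pi_D$ with $\int f\,dF_0=0$, contrary to the definition of $\gamma(X)$.

A cell function $\varphi$ is not a polynomial. Hence some finitely supported real measure $\sigma$ annihilates $\Pi_D$ and has $\int\varphi\,d\sigma\ne0$. For small $\theta>0$, the measure $F_0-\theta|\sigma|$ agrees on $\Pi_D$ with a finitely supported positive measure $\nu_1$. The two positive measures $\nu_1+\theta(|\sigma|\pm\sigma)$ then agree with $F_0$ on $\Pi_D$. At least one of them, say $\nu_0$, has $\int\varphi\,d(\nu_0-F_0)\ne0$.

Let $H$ be the image of $\nu_0-F_0$ under $\xi\mapsto h\xi$. By Taylor's formula, $|\mathcal F[H](s)|\le Ch^{D+1}$ for $|s|\le1$. If $t=\epsilon h^{-D-1}/C\le1$, then $F+tH$ is positive and lies in the error set. Its error on $\varphi(x/h)$ is a fixed nonzero multiple of $t$. ∎

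### 4.4 Proof of Theorem 2.2

**Step 1. Band-limited test functions.** Put $\beta=1/(\gamma+d)$ and define
$$u(x)=\Big(\frac{\sin 2\pi\beta x^{(i)}}{2\pi\beta}\Big)_{i=1}^k,\qquad 
\psi(x)=1-\frac{\int_{|s|\le\beta}\cos(2\pi s\cdot x)\,ds}{\int_{|s|\le\beta}ds}.$$
Then $\psi(x)\asymp\min(1,|x|^2)$. Let
$$\Psi(x)=\prod_{l=1}^d\psi(x-x_l),\qquad W(x)=\prod_{l>p}\frac{\psi(x-x_l)}{\psi(x_l)}.$$
For $g\in\Pi_\gamma$, set $\tilde g(x)=g(u(x)/h)W(x)$.

The Fourier transforms of $\Psi$ and $\tilde g$ are measures supported in the unit ball. Their total variations are at most $2^d$ and $C\|g\|h^{-\gamma}$, respectively. Since $\Psi$ vanishes at all nodes, every $\nu$ in the error set satisfies
$$\int\Psi\,d\nu\lesssim\epsilon,\qquad \Big|\int\tilde g\,d(\nu-F)\Big|\lesssim\|g\|\,\epsilon h^{-\gamma}. \tag{4.1}$$

Fix a small ball $B$ about the origin that misses the non-cluster cells, and on which $u$ is bi-Lipschitz and $W\asymp1$. For small $h$ we have $W\lesssim\Psi$ outside $B$. Therefore
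$$|\tilde g|\lesssim\|g\|h^{-\gamma}\Psi\qquad\text{outside }B. \tag{4.2}$$

**Step 2. Non-cluster nodes.** Let $j>p$, and let $\varphi$ be a cell function for node $j$. Put $\Psi_j=\prod_{l\ne j}\psi(\cdot-x_l)$, so that $\Psi_j\asymp1$ on $B_j$. There are bounded $\alpha\in\mathbb R$ and $b\in\mathbb R^k$ such that
$$G(x)=\Psi_j(x)\big(\alpha+b\cdot u(x-x_j)\big)$$
has the same jet as $\varphi$ at $x_j$.

Then $|G-\varphi|\lesssim\Psi$ everywhere. Inside $B_j$ this follows from Taylor's formula, and outside it from $\Psi_j\lesssim\Psi$. The Fourier transform of $G$ is supported in the unit ball and has bounded total variation. By (4.1), $|\int\varphi\,d(\nu-F)|\lesssim\epsilon$.

**Step 3. Cluster nodes.** As $h\to0$, we have $u(h\xi)/h\to\xi$ and $W(h\xi)\to1$ in $C^2$ on bounded sets. Lemma 4.1 provides certificates $f_h$ for $u(hX)/h$ that converge to a certificate for $X$. Since certificates are positive at infinity, we obtain, uniformly for small $h$,
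$$\tilde f_h(h\xi)\gtrsim\min\{1,\operatorname{dist}(\xi,X)\}^2(1+|\xi|)^\gamma,\qquad h\xi\in B. \tag{4.3}$$
The function $\tilde f_h$ is nonnegative and vanishes at all $d$ nodes. Thus (4.1) gives $\int\tilde f_h\,d\nu\lesssim\epsilon h^{-\gamma}$. Outside the cells we have $\tilde f_h+\Psi\gtrsim1$, which proves the bound on the mass there.

Let $\varphi$ be a cell function for a cluster node. The linear map taking $g$ to the jets of $\xi\mapsto\tilde g(h\xi)$ on $X$ converges to the jet map of $X$, which is onto. We may therefore choose $g$, bounded uniformly in $h$, so that these jets agree with those of $\varphi$. By Taylor's formula, (4.2) and (4.3),
$$|\tilde g(x)-\varphi(x/h)|\lesssim\tilde f_h(x)+h^{-\gamma}\Psi(x)\qquad(x\in\mathbb R^k).$$
The right side vanishes on the support of $F$. Integrating and using (4.1), we get $|\int\varphi(x/h)\,d(\nu-F)|\lesssim\epsilon h^{-\gamma}$. ∎

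### 4.5 Proof of Theorem 2.6

We use two published results.

**Alexander–Hirschowitz theorem [1].** For $D\ge5$, the jet map on $\Pi_D$ has rank $\min\{N_D,(k+1)p\}$ at every $p$-tuple outside a proper algebraic subset. For $k=2$ the same holds for all $D$, except when $(D,p)=(2,2)$ or $(4,5)$.

**Generic identifiability [7, Theorem 1.1].** If $D\ge7$ and $(k+1)p<N_D$, then a general complex combination of $p$ point evaluations on forms of degree $D$ has no other representation with at most $p$ points.

Put $D=\gamma_0$, and let $\Sigma$ be the Zariski closure of the set of these combinations. It has dimension $(k+1)p$. Outside a proper subvariety, its points are smooth and have unique representations.

For almost every real $(X,a)$, the map $(X,a)\mapsto\sum_{j\le p} a_j\delta_{\xi_j}|_{\Pi_D}$ is an immersion at $(X,a)$, with image point outside that subvariety. It is then a local biholomorphism onto $\Sigma$. Consequently, on measures with at most $p$ atoms and moments near this point, the nodes and amplitudes are Lipschitz functions of the moments.

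Steps 1 and 2 above did not use a certificate, so they apply with $\gamma=D$. For small $\epsilon$, each non-cluster cell contains an atom of $\nu$. Hence $\nu|_B$ has at most $p$ atoms. Push $W\nu|_B$ and $WF|_B$ forward by $u/h$. By (4.1) and (4.2), their moments up to degree $D$ differ by $O(\epsilon h^{-D})$. The second measure converges to $F_0$ as $h\to0$. The Lipschitz estimate applies, and undoing the map $u/h$ and the weight $W$ proves the theorem. ∎

## 5 Proofs of Theorems 2.3–2.5

### 5.1 Auxiliary lemmas

In this section forms of even degree are viewed as functions on $\mathbb P^k$. For $z\in\mathbb P^k$, let $Q_z(x)=1-\langle x,z\rangle^2$, where $x,z$ are unit representatives. This nonnegative quadratic form has a single nondegenerate zero, at $z$.

**Lemma 5.1.** Suppose that there are nonnegative $f_1,\dots,f_p\in\Pi_{2m-2}$ with $f_i(\xi_j)=\delta_{ij}$. Then $X$ is certified in degree $2m$. In particular, this holds if evaluations at $X$ are linearly independent on $\Pi_{m-1}$.

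*Proof.* By nonnegativity, $f_i$ has zero jet at $\xi_j$ for $j\ne i$. Products of the $f_i$ with quadratic forms therefore realize all jets on $X$. In particular, there are quadratic forms $q_i$ such that $P=1-\sum_iq_if_i$ has zero jets on $X$.

The nonnegative form $G=\sum_iQ_{\xi_i}f_i$ has nondegenerate zeros on $X$. Its other zeros are the common zeros of the $f_i$, where $P=1$. Hence $G+\delta P$ is a certificate for small $\delta>0$. For the last assertion, square the Lagrange polynomials. ∎

The next lemma is the cubature construction of [4]. Write $e(t)\in\mathbb R^k$ for the vector of elementary symmetric functions of $t\in\mathbb R^k$, and $T_n$ for the Chebyshev polynomial of degree $n$.

**Lemma 5.2.** Let $X_0$ consist of the $N_{m-1}$ points $e(t)$, where $t$ runs over the $k$-element subsets of the zeros of $T_{m+k-1}$. Then $\gamma(X_0)=2m$, and $X_0$ is certified in degree $2m$.

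*Proof.* Suppose that $f\in\Pi_{2m-2}$ is nonnegative and vanishes on $X_0$. The polynomial
$$f(e(t))\prod_{i<j}(t_i-t_j)^2$$
has degree at most $2(m+k-1)-2$ in each variable. It vanishes on the product grid of zeros of $T_{m+k-1}$. Gauss–Chebyshev quadrature on this grid is exact for it, so its integral against the product Chebyshev weight is zero. Thus $f$ vanishes on an open set, and $f=0$.

Applying this to squares shows that no nonzero element of $\Pi_{m-1}$ vanishes on $X_0$. Since $|X_0|=N_{m-1}$, Lemma 5.1 applies. ∎

The following lemma is the main step beyond sums of squares.

**Lemma 5.3 (Adding a node).** Let $X\subset\mathbb R^k$ have a certificate of degree $2m$ and be Hermite independent in degree $2m-2$. Then $X\cup\{y\}$ is certified in degree $2m$ for some $y\in\mathbb P^k\setminus X$.

*Proof.* **Step 1.** Let $L\subset\Pi_{2m}$ be the space of forms with zero jets on $X$. Elements of $L$ realize:

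- (a) any jet at a point $y\notin X$;
- (b) any values at two distinct points $y,y'\notin X$;
- (c) any quadratic and cubic Taylor terms at a given $\xi_i$.

For (a) and (b), take linear forms $\ell,\ell'$ that vanish at $y,y'$, respectively, and nowhere on $X$. Start from any form with the required data. Cancel its jets on $X$ by an element of $\ell^2\Pi_{2m-2}$ or of $\ell\ell'\Pi_{2m-2}$.

For (c), take elements of $\Pi_{2m-2}$ with a prescribed jet at $\xi_i$ and zero jets at the other points. Multiply them by homogeneous quadratics in $\xi-\xi_i$, and form linear combinations.

**Step 2.** Let $K$ be the closed convex cone of nonnegative elements of $L$. Every certificate is interior to $K$, so $\partial K$ has dimension $\dim L-1$.

Let $\mathcal B$ be the closed set of $f\in L$ such that
$$\nabla^2f(\xi_i)v=0,\qquad \partial_v^3f(\xi_i)=0$$
for some $i$ and some unit vector $v\in\mathbb R^k$. By (c), these are $k+1$ independent linear conditions for each $v$. Hence $\dim\mathcal B\le\dim L-2$. Every element of $K$ with a degenerate Hessian at a point of $X$ belongs to $\mathcal B$.

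**Step 3.** Give $L$ an inner product. Choose an interior point $f_*$ of $K$ close to a point of $\partial K\setminus\mathcal B$, and let $f$ be a boundary point nearest to $f_*$. Then $f\notin\mathcal B$, so its zeros on $X$ are nondegenerate. Since $f$ is not interior, it has another zero $y$.

Write $f_*=f+\delta n$ with $\delta>0$ and $\|n\|=1$. Let $e_z\in L$ represent evaluation at $z$. The ball of radius $\delta$ about $f_*$ lies in $K$, so $f_*(z)\ge\delta\|e_z\|$. For $z\notin X$, this gives
$$f(z)\ge\delta\big(\|e_z\|-\langle n,e_z\rangle\big)=\frac\delta2\|e_z\|\,\Big\|\frac{e_z}{\|e_z\|}-n\Big\|^2.$$
By (a) and (b), the map $z\mapsto e_z/\|e_z\|$ is an injective immersion on $\mathbb P^k\setminus X$. It takes the value $n$ at $y$. Thus $y$ is the only additional zero, and it is nondegenerate. Hermite independence of $X\cup\{y\}$ follows from (a). ∎

Call $X$ *determining* in degree $2m$ if $\sum_j\delta_{\xi_j}$ is the only positive measure on $\mathbb P^k$ with its integrals on $\Pi_{2m}$. The last lemma is a variant of Straszewicz's approximation of extreme points by exposed points.

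**Lemma 5.4.** Suppose that $X$ is determining in degree $2m$, and that evaluations at $X$ are independent on $\Pi_{2m-2}$. Then $X$ is a limit of $p$-tuples that have certificates of degree $2m$.

*Proof.* Choose $R_j\in\Pi_{2m-2}$ with $R_j(\xi_l)=\delta_{jl}$. For $b\in[-1,1]^p$, put $R_b=\sum_jb_jR_j$. Take disjoint closed balls $U_l$ about the $\xi_l$, arbitrarily small, and small enough that $b_lR_b\ge3/4$ on $U_l$ whenever $b_l=\pm1$.

Let $\chi\ge0$ be continuous, zero on $X$, and equal to one outside the interiors of the $U_l$. By the Hahn–Banach and Riesz theorems,
$$\inf\Big\{\sum_jf(\xi_j):f\in\Pi_{2m},\ f\ge\chi\Big\}=\max_\nu\int\chi\,d\nu.$$
Here $\nu$ runs over the positive measures that agree with $\sum_j\delta_{\xi_j}$ on $\Pi_{2m}$. The right side is zero because $X$ is determining.

Choose $\delta>0$ with $\delta|R_b|\le1/2$ on $\mathbb P^k$ for all $b$. Then choose $f\ge\chi$ with $f(\xi_j)<\delta/2$ for all $j$. The continuous function $b\mapsto\min_{U_l}(f+\delta R_b)$ is positive when $b_l=1$ and negative when $b_l=-1$. By the Poincaré–Miranda theorem, all $p$ minima vanish for some $b$. We obtain a nonnegative $f_0\in\Pi_{2m}$ with a zero in the interior of each $U_l$ and none elsewhere.

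Now let $i=1,\dots,p$ in turn. Pick a zero $z\in U_i$ of $f_{i-1}$, and put
$$f_i=f_{i-1}+\delta_iQ_zR_b,\qquad b_i=1.$$
The same sign argument chooses the other coordinates of $b$ so that $\min_{U_l}f_i=0$ for $l\ne i$. On $U_i$, the point $z$ is now the only zero and is nondegenerate. If $\delta_i>0$ is small, positivity outside the balls persists, as do uniqueness and nondegeneracy of the minima in $U_1,\dots,U_{i-1}$. Thus $f_p$ is a certificate with one zero in each $U_l$. ∎

### 5.2 Proof of Theorem 2.3

Fix $m$, an index $i$, and all points of $X$ except $\xi_i$. Suppose that some nonzero nonnegative element of $\Pi_{2m}$ vanishes at these points. Then the common zero set of all such elements has measure zero, so $\xi_i$ avoids it for almost every choice. The exceptional set of tuples is semialgebraic, hence measurable, and it is null by Fubini's theorem.

Discard these null sets for all $m$ and $i$, and put $2m=\gamma(X)$. Deleting a point cannot increase $\gamma$. So for each $i$ there is a nonnegative $f_i\in\Pi_{2m}$ that vanishes on $X\setminus\{\xi_i\}$ and is positive at $\xi_i$. By Lemma 5.1, $X$ is certified in degree $2m+2$. ∎

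### 5.3 Proof of Theorem 2.4

Some nonzero polynomial of degree at most $\gamma_1/2$ vanishes on $X$, and its square gives $\gamma(X)\le\gamma_1$. A nonnegative polynomial vanishing on $X$ has zero jets there. Since $N_{\gamma_0-1}\le(k+1)p$, the Alexander–Hirschowitz theorem gives $\gamma(X)\ge\gamma_0$ almost everywhere. This proves (i).

For (ii), write $\gamma=2m$. The hypotheses imply
$$N_{m-1}\le p,\qquad (k+1)p<N_{2m-2}.$$
Start with $X_0$ from Lemma 5.2. Suppose that we have a set with at most $p$ points that is certified in degree $2m$ and on which no nonzero nonnegative element of $\Pi_{2m-2}$ vanishes.

Both properties survive small perturbations, by Lemma 4.1. We may therefore assume that the set lies in $\mathbb R^k$ and, by the Alexander–Hirschowitz theorem, is Hermite independent in degree $2m-2$. If it has fewer than $p$ points, Lemma 5.3 adds one and preserves both properties.

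By induction we reach $p$ points. Lemma 4.1 gives an open set of such shapes, and Theorems 2.1 and 2.2 give their exponent. ∎

### 5.4 Proof of Theorem 2.5

We need three classical facts about complex plane curves. Here a *double point* always means an ordinary one, with two transversal branches.

- **(F1)** The singular points of a reduced curve $\Gamma$ of degree $n$ impose independent conditions on forms of every degree $t\ge n-2$.
- **(F2)** The variety $V_{n,p}$ of irreducible curves of degree $n$ with $p$ double points and no other singularities is irreducible [13].
- **(F3)** If $n\ge7$ and $3p\le n(n+3)/2$, then a general set of $p$ points is the set of double points of a curve in $V_{n,p}$ [2].

Fact (F1) is the independence of adjoint conditions. Indeed, let $\pi:\widetilde\Gamma\to\Gamma$ be the normalization and $\mathfrak c$ the conductor. Then $\mathfrak c(n-3)=\pi_*\omega_{\widetilde\Gamma}$, so $H^1(\Gamma,\mathfrak c(t))=0$ for $t\ge n-2$. Forms of degree $t$ therefore map onto $\mathcal O_\Gamma/\mathfrak c$, whose support is the singular set.

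Throughout Steps 1–3 we discard a null set of shapes, so that two conditions hold. First, evaluation at each subset of $X$ has maximal rank on each $\Pi_D$. Second, the jet map of $X$ has maximal rank in each degree. The second condition is available because the hypothesis excludes $p=2$ and $p=5$.

**Step 1. Necessity of (2.2).** Put $2m=\gamma(X)$. If $p<N_{m-1}$, the square of a polynomial of degree at most $m-1$ would vanish on $X$. Hence $p\ge m(m+1)/2$.

The jet map on $\Pi_{2m}$ has a nonzero kernel. By maximal rank, it is onto and $3p\le N_{2m}-1=m(2m+3)$. This inequality also implies $p\le N_{2m-2}$, so evaluations at $X$ are independent on $\Pi_{2m-2}$.

**Step 2. The shape is determining in degree $2m$.** Choose a nonzero nonnegative form $f$ of degree $2m$ vanishing on $X$, as follows. If $p<N_m$, then $p\le N_m-2$, because $N_m$ is triangular. In this case take $f=g_1^2+g_2^2$, where $g_1,g_2\in\Pi_m$ are linearly independent and vanish on $X$. If $p\ge N_m$, take any such $f$.

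Let $g$ be the product of the distinct real irreducible factors of $f$ that have infinitely many real zeros. Let $q$ be the product of the other distinct factors, and put $j=\deg g$. Each factor of $g$ changes sign, so $g^2q$ divides $f$.

We claim that $j\le m-1$. If $p<N_m$, Bézout's theorem shows that $g$ divides both $g_1$ and $g_2$, which are independent. If $p\ge N_m$, then $j=m$ would make $g$ a nonzero element of $\Pi_m$ vanishing on $X$, contrary to maximal rank.

Let $\nu\ge0$ agree with $\sum_l\delta_{\xi_l}$ on $\Pi_{2m}$. It is supported on the real zero set $Z(g)\cup Z(q)$. The set $Z(q)$ is finite, so its points are singular points of the reduced curve $q=0$. For $z\in Z(q)\setminus Z(g)$, fact (F1) gives a real form $P$ of degree $2m-j$ that is nonzero at $z$ and vanishes on the rest of $Z(q)$. Integrating $gP$ shows that the two measures have the same mass at $z$.

Their restrictions to $Z(g)$ therefore agree on $\Pi_{2m}$. By maximal rank, the set $X_1=X\cap Z(g)$ has fewer than $N_j\le N_{m-1}$ points, and its evaluations are independent on $\Pi_{m-1}$. Lemma 5.1 gives a certificate for $X_1$, so $\nu|_{Z(g)}$ is supported on $X_1$. Interpolation then determines its weights. Thus $X$ is determining.

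**Step 3. Proof of (i).** Let $S_m$ be the set of shapes that have a certificate of degree $2m$. Steps 1 and 2 and Lemma 5.4 show that $X\in\overline{S_m}$. By the Tarski–Seidenberg theorem, $S_m$ is semialgebraic. Hence $\overline{S_m}\setminus S_m$ has dimension less than $2p$ [6, Section 2.8], and is null.

Almost every $X$ therefore has a certificate of degree $\gamma(X)$. It is Hermite independent in that degree by Step 1. This proves (i), and Step 1 now gives the necessity in (ii).

For sufficiency, it remains to find a nonempty open set on which $\gamma(X)=2m$. Part (i) and Lemma 4.1 then give an open subset with exponent $2m$. If $p<N_m$, take a neighbourhood of any $p$-point superset of $X_0$: Lemma 4.1 gives $\gamma(X)\ge2m$, and a square gives the reverse inequality. We may thus assume $p\ge N_m$. Together with (2.2), this forces $m\ge5$ and $p<m^2$.

**Step 4. A certificate with $m^2$ zeros.** Let $P=T_{m+1}-\eta$ with $\eta>0$ small. Let $X_0'$ consist of the points $(s+t,st)$, where $s\ne t$ are roots of $P$. It is close to $X_0$, so $\gamma(X_0')\ge2m$.

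Define $g_1,g_2\in\Pi_m$ by
$$g_1(s+t,st)=\frac{P(s)-P(t)}{s-t},\qquad 
g_2(s+t,st)=\frac{P(s)T_m(t)-T_m(s)P(t)}{s-t}.$$
Both vanish on $X_0'$. They also vanish at the points given by
$$s,t=\cos\Big(\frac{a\pi}m\pm\frac{b\pi}{m+1}\Big),\qquad a,b\in\mathbb Z,\quad a,b\ge1,\quad a+b\le m,$$
because these pairs satisfy $s\ne t$, $T_m(s)=T_m(t)$ and $T_{m+1}(s)=T_{m+1}(t)$. These $\binom m2$ points are distinct, since $m$ and $m+1$ are coprime. For small $\eta>0$ none lies in $X_0'$. We have found a set $Z$ of $\binom{m+1}2+\binom m2=m^2$ real common zeros.

There are only finitely many complex affine common zeros. If $s=t$, then $P'(s)=0$. If $s\ne t$ and $P(s)\ne0$, write $s=\cos\theta$ and $t=\cos\phi$. Then $m\theta\equiv\pm m\phi$ and $(m+1)\theta\equiv\pm(m+1)\phi$ modulo $2\pi$. The signs must be opposite, which leaves finitely many possibilities. Also $\deg g_1=m$, so the line at infinity is not a common component. By Bézout's theorem, the two curves meet transversally and exactly in $Z$.

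By Bertini's theorem, the curve $g_1+\tau g_2=0$ is smooth for some nonreal $\tau$. The real form
$$f_0=(g_1+\tau g_2)(g_1+\bar\tau g_2)$$
is then a certificate for $Z$. Its only complex singularities are double points at $Z$.

**Step 5. Making $p$ zeros move freely.** For complex $f$ near $f_0$, each $z\in Z$ continues to a nondegenerate critical point $z(f)$ of the affine polynomial $f$. Its critical value $v_z(f)$ is holomorphic in $f$ and real for real $f$. The differential of $v_z$ at $f_0$ is evaluation at $z$. By (F1), the $v_z$ are part of a local coordinate system. The singularities of the curve $f=0$ are exactly the double points $z(f)$ for which $v_z(f)=0$.

Choose $Y$ with $X_0'\subset Y\subset Z$ and $|Y|=p$. Near $f_0$, let $V$ be the complex manifold defined by $v_z=0$ for $z\in Y$. Let $V^+$ be the nonempty open part of its real locus where $v_z>0$ for $z\in Z\setminus Y$. Each $f\in V^+$ is a certificate for $Y(f)=\{z(f):z\in Y\}$. After shrinking the neighbourhood, Lemma 4.1 gives $\gamma(Y(f))=2m$.

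The curve of such an $f$ is irreducible. Indeed, any two components would meet at one of its double points. The two branches there are complex conjugate, so the components would be conjugate too. There would then be exactly two components, each of degree $m$, meeting in $m^2>p$ double points, which is impossible.

Hence, near a point of $V^+$, the manifold $V$ is an open piece of the cone over $V_{2m,p}$. By (F3) and the Alexander–Hirschowitz theorem, some member of $V_{2m,p}$ has double points that are Hermite independent in degree $2m$. By (F2), this holds on a dense Zariski-open subset.

Some maximal minor of the jet map of $Y(f)$ is therefore a nonzero holomorphic function on this piece of $V$. It cannot vanish on an open part of the real locus. Thus $Y(f)$ is certified in degree $2m$ for some $f\in V^+$. Lemma 4.1 gives the required open set, and the proof is complete. ∎
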